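\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath}
\usepackage{hyperref,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Keller's Inequality for the Reduction from
a Biased Measure to the Uniform Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For dyadic $p \leq 1/2$, a standard reduction turns a function on
the $p$-biased discrete cube into a function on a larger uniform
cube. Keller bounded the Fourier weight of the new function on
each level from below, by calculating its Fourier-Walsh
coefficients. We deduce the same bound, with the same constant,
from Bessel's inequality, without calculating any of these
coefficients. If the reduction is replaced by an averaged variant,
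the argument applies to every $0<p\leq 1/2$ with no approximation.
\end{abstract}

\section{Introduction}

\begin{definition}
For $0<p<1$, let $\mu_p$ be the measure on $\{0,1\}^n$ under which
the coordinates are independent and each equals $1$ with
probability $p$. For $T \subset \{1,\ldots,n\}$, put
\[
u_T(x)=\prod_{i \in T} u(x_i), \qquad \mbox{where} \quad
u(0)=\sqrt{\frac{p}{1-p}}, \quad u(1)=-\sqrt{\frac{1-p}{p}}.
\]
These characters form an orthonormal basis of $L^2(\mu_p)$. The
Fourier-Walsh coefficients of $f:\{0,1\}^n \rightarrow \mathbb{R}$
and its Fourier weight on level $d$ are
\[
\hat f(T)=\E_{\mu_p}[f \cdot u_T], \qquad
W^d(f)=\sum_{|T|=d} \hat f(T)^2.
\]
Thus $W^d(f)$ is the squared norm of the orthogonal projection of
$f$ onto the $d$-th level, that is, onto the span of
$\{u_T : |T|=d\}$. When $p=1/2$, we have $u(b)=(-1)^b$.
\end{definition}

One way to transfer a theorem from $\mu_{1/2}$ to $\mu_p$ is to
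simulate each biased bit by a block of uniform bits. This
reduction goes back to Bourgain, Kahn, Kalai, Katznelson and
Linial~\cite{BKKKL} and to Friedgut and Kalai~\cite{FK}.

\medskip

Let $p=t/2^m$, with $t,m$ positive integers. Read $w \in
\{0,1\}^m$ as the integer $Bin(w)=\sum_{j=1}^m 2^{m-j}w_j$, and
put $h(w)=1$ if $Bin(w) \geq 2^m-t$ and $h(w)=0$ otherwise. Split
$y \in \{0,1\}^{mn}$ into blocks $y^1,\ldots,y^n$ of length $m$.
The reduction of $f$ is the function $g=Red(f)$ given by
\[
g(y)=f\left(h(y^1),\ldots,h(y^n)\right).
\]
If $y$ is uniform, then $(h(y^1),\ldots,h(y^n))$ has distribution
$\mu_p$. The main theorem of Keller~\cite{Keller} says how much of
the weight on each level is guaranteed to stay on that level.

\begin{theorem}[Keller]\label{Thm:Main}
Let $p=t/2^m \leq 1/2$, let $f:\{0,1\}^n \rightarrow \mathbb{R}$,
and let $g=Red(f)$. For every $1 \leq d \leq n$,
\[
W^d(g) \geq \left(\frac{p \lfloor \log_2(1/p) \rfloor}{1-p}
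\right)^d W^d(f),
\]
with $g$ expanded under $\mu_{1/2}$ and $f$ under $\mu_p$.
\end{theorem}

The proof in~\cite{Keller} finds a formula for the individual
coefficients of $g$, and sums their squares over a suitable family
of sets. We give a proof that needs neither the formula nor the
family. To each block we attach one linear function, the
normalized sum of the signs of its leading digits. Its conditional
expectation given the simulated bit is a multiple of $u$, and
Bessel's inequality for products of these functions is exactly
Theorem~\ref{Thm:Main}.

\medskip

Section~\ref{Sec:Main} contains the whole proof, and
Section~\ref{Sec:Non-Dyadic} extends it to an averaged reduction
defined for all $0<p\leq 1/2$. In Section~\ref{Sec:Application} we
use the extension to recover Keller's biased hypercontractive
inequality without passing to a limit.
Section~\ref{Sec:Discussion} compares the proof with earlier
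arguments and identifies the ideas that it borrows from them.

\section{The Reduction}

For $0<p \leq 1/2$, we write
\[
L=\lfloor \log_2(1/p) \rfloor \geq 1, \qquad
\lambda=\frac{pL}{1-p}.
\]
When $p=t/2^m$, the definition of $L$ gives $1 \leq t \leq
2^{m-L}$, and in particular $L \leq m$.

\subsection{The Lower Bound on a Fixed Level}\label{Sec:Main}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Choose $y \in \{0,1\}^{mn}$ uniformly, and set
\[
x_i=h(y^i), \qquad
z_i=\frac{1}{\sqrt{L}} \sum_{j=1}^{L} (-1)^{y^i_j}, \qquad
z_T=\prod_{i \in T} z_i.
\]
If $x_i=1$, then $Bin(y^i) \geq 2^m-2^{m-L}$, so the first $L$
digits of $y^i$ are ones and $z_i=-\sqrt{L}=\sqrt{\lambda}\,u(1)$.
It follows that
\begin{equation}\label{Eq:Block}
\E[z_i \mid x_i]=\sqrt{\lambda}\,u(x_i),
\end{equation}
since both sides are mean-zero functions of the bit $x_i$ and they
agree at $x_i=1$. The pairs $(x_i,z_i)$ are independent of one
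another, so for $|T|=d$,
\begin{equation}\label{Eq:Product}
\E[g \cdot z_T]=\E[f(x) z_T]
=\E\Big[f(x) \prod_{i \in T} \E[z_i \mid x_i]\Big]
=\lambda^{d/2} \hat f(T).
\end{equation}
The functions $z_T$ with $|T|=d$ are orthonormal, because the
$z_i$ are independent with mean $0$ and variance $1$. They lie in
the $d$-th level of the uniform cube, because each is a product of
$d$ linear forms in disjoint sets of signs. Bessel's inequality,
applied to the projection of $g$ onto that level, gives
\begin{equation}\label{Eq:Bessel}
W^d(g) \geq \sum_{|T|=d} \left(\E[g \cdot z_T]\right)^2
=\lambda^d\, W^d(f),
\end{equation}
which is the theorem.
\end{proof}

\begin{remark}
For $p=1/2^m$ the constant cannot be improved. Take $f=u_T$ with
$|T|=d$, so that $g=\prod_{i \in T} u(h(y^i))$. Here $L=m$, and
each factor has mean zero and is symmetric in the digits of its
block. Hence the projection of $g$ onto level $d$ is the product
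of the first-level parts of the factors, which are multiples of
the $z_i$. So this projection is a multiple of $z_T$, and equality
holds in~(\ref{Eq:Bessel}).
\end{remark}

\subsection{The Non-dyadic Case}\label{Sec:Non-Dyadic}

The proof used only two properties of the simulated bit: it equals
$1$ with probability $p$, and when it does, $L$ specified uniform
bits are all ones. With one extra coin per block, both can be
arranged for any $p \leq 1/2$.

\begin{proposition}\label{Prop:General}
Let $0<p \leq 1/2$ and $f:\{0,1\}^n \rightarrow \mathbb{R}$. There
is a function $G:\{0,1\}^{Ln} \rightarrow \mathbb{R}$ such that:
\begin{itemize}
\item $\E[G]=\E[f]$, and $\|G\|_q \leq \|f\|_q$ for all $q \geq 1$;
\item $W^d(G) \geq \lambda^d\, W^d(f)$ for all $0 \leq d \leq n$.
\end{itemize}
Here $G$ is considered under $\mu_{1/2}$ and $f$ under $\mu_p$.
\end{proposition}

\begin{proof}
Let $y=(y^1,\ldots,y^n)$ be uniform, with blocks of length $L$.
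Let $\xi_1,\ldots,\xi_n$ be bits, independent of one another and
of $y$, with $\Pr[\xi_i=1]=2^L p \leq 1$. Define
\[
x_i=\xi_i \prod_{j=1}^{L} y^i_j, \qquad G(y)=\E[f(x) \mid y].
\]
Then $x$ has distribution $\mu_p$, so $\E[G]=\E[f]$, and Jensen's
inequality gives the bound on the norms. The equality of the means
settles the case $d=0$.

For $d \geq 1$, define $z_i$ and $z_T$ as before. The pairs
$(x_i,z_i)$ are again independent of one another, and $x_i=1$
again forces $z_i=-\sqrt{L}$. Since $z_T$ depends only on $y$, we
have $\E[G \cdot z_T]=\E[f(x)z_T]$. Therefore (\ref{Eq:Block}),
(\ref{Eq:Product}) and~(\ref{Eq:Bessel}) hold with $G$ in place of
$g$.
\end{proof}

\noindent Proposition~2.3 of~\cite{Keller} treats general $p$ by
dyadic approximation, at the cost of an additive error $\epsilon$
and a block length depending on $\epsilon$. Averaging avoids both.
On the other hand, $G$ need not be Boolean when $f$ is.

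\section{An Application}\label{Sec:Application}

The noise operator is $T_{\delta}f=\sum_S \delta^{|S|} \hat
f(S)u_S$. We quote the hypercontractive inequality for the uniform
measure~\cite{Bonami,Beckner}.

\begin{theorem}[Bonami, Beckner]\label{Thm:BB}
For every $G:\{0,1\}^N \rightarrow \mathbb{R}$ and $0 \leq \rho
\leq 1$, we have $\|T_{\rho}G\|_2 \leq \|G\|_{1+\rho^2}$ under
$\mu_{1/2}$.
\end{theorem}

\noindent The next statement is Proposition~1.3 of~\cite{Keller}.
We follow the deduction given there, using
Proposition~\ref{Prop:General} to cover dyadic and non-dyadic $p$
together.

\begin{proposition}[Keller]
Let $0<p \leq 1/2$ and $0 \leq \delta \leq \sqrt{\lambda}$. For
every $f:\{0,1\}^n \rightarrow \mathbb{R}$, we have
$\|T_{\delta}f\|_2 \leq \|f\|_{1+\delta^2/\lambda}$ under $\mu_p$.
\end{proposition}

\begin{proof}
Put $\rho=\delta/\sqrt{\lambda}$, and take $G$ from
Proposition~\ref{Prop:General}. By Parseval's identity and
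Theorem~\ref{Thm:BB},
\[
\|T_{\delta}f\|_2^2=\sum_{d=0}^n \rho^{2d} \lambda^d\, W^d(f)
\leq \sum_{d=0}^{Ln} \rho^{2d}\, W^d(G)=\|T_{\rho}G\|_2^2
\leq \|G\|_{1+\rho^2}^2 \leq \|f\|_{1+\rho^2}^2. \qedhere
\]
\end{proof}

\section{Discussion}\label{Sec:Discussion}

Keller~\cite{Keller} derives Theorem~\ref{Thm:Main} from his
Proposition~2.2, which describes the coefficients of $Red(f)$. The
longest part of its proof, a cancellation argument on dyadic
intervals, is not needed for the theorem, so we compare with the
proof that remains when this part is deleted. That proof reduces
to characters by linearity, and then to a single block by
factoring the Fourier transform. It calculates the coefficients of
that block on the leading digits. Finally, for each $d$-set $T$,
it selects and counts the $L^d$ sets that contain one leading
digit from each block of $T$.

The same steps can be organized through the Fourier expansion of a
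disjoint composition, as developed by O'Donnell and
Tan~\cite[proof of Proposition~3.2]{OT} for a different purpose.
One substitutes $u \circ h$ into the expansion of $f$ and checks
that different terms have disjoint spectra. To reach
Theorem~\ref{Thm:Main}, one must then extract the lowest level of
each term and estimate the first-level weight of $h$.

Both routes start by expanding $f$ and following each character
through the reduction. The proof in Section~\ref{Sec:Main} expands
none of $f$, $g$ and $h$, and it does not ask where the rest of
the weight goes. It detects the same weight as Keller's proof,
since $z_T$ is the normalized sum of the $L^d$ characters that he
selects. However, it treats them as one function, and the whole
constant comes from the single evaluation
$-\sqrt{L}=\sqrt{\lambda}\,u(1)$.

\medskip

We have not seen this proof elsewhere, but its ingredients are
known. The observation that $h=1$ forces the first $L$ digits to
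be ones is in~\cite{Keller}. For a single uniform bit in place of
the sum $z_i$, the calculation
in~(\ref{Eq:Block})--(\ref{Eq:Product}) is the one behind the
Fourier formula for the one-sided noise operator. That operator is
implicit in the work of Ahlberg, Broman, Griffiths and
Morris~\cite{ABGM}, and was studied by Abdullah and
Venkatasubramanian~\cite[Appendix~A]{AV} and by
Lifshitz~\cite{Lifshitz}. One application of that formula gives
the factor $(p/(1-p))^d$, without the logarithm. For $L=1$, the
function $G$ of Proposition~\ref{Prop:General} is precisely the
averaged function of~\cite[Section~2.2]{ABGM}. Replacing each
variable by a normalized sum of independent signs is also a
classical device, familiar from the central limit arguments of
Gross~\cite{Gross} and Beckner~\cite{Beckner}. Our contribution is
to use such sums as test functions in the one-bit calculation, so
that a single application yields Keller's full constant.

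\medskip

Since it rests on Bessel's inequality, the argument bounds
$W^d(g)$ only from below. It does not recover the complete
description of the coefficients given in~\cite{Keller}, and it
does not address the question raised there about upper bounds on
high levels.

\end{document}
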